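\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dset}{\mathcal D}
\newcommand{\Cset}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{What $l_1$-minimization Dictionary Learning Learns:\\ Global Minimizers on Both Sides of the Phase Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

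\begin{document}
\maketitle

\begin{abstract}
We determine the global minimizers of $l_1$-minimization dictionary learning in the sparse regime, whether or not the true dictionary is among them. Signals are generated by a complete reference dictionary $D_0\in\R^{K\times K}$, and a small fraction $p$ of their Gaussian coefficients is nonzero. First, for every $D_0$ and every $K$, the optimal value of this non-convex problem agrees with that of a convex program up to a factor $1+O(p^{1/9})$. Second, unless many singular values of $D_0$ are close to zero, almost all atoms of every global minimizer are close to the solution of that program. They can be far from the true atoms, yet almost all the learned \emph{coefficients} are close to the true ones up to scale. Neither result requires incoherence. For incoherent $D_0$, the learned dictionary is essentially the dictionary nearest to $D_0$ with spectral norm at most $p^{-1/2}$. Third, we show that $p\|D_0\|^2=1$ is the asymptotic phase boundary for exact global identifiability of incoherent dictionaries when $pK=o(K^{2/3})$, and that the exponent $2/3$ is optimal. The description of the minimizers also holds for $N\gg K+p^{-1}\log K$ signals.
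\end{abstract}

\section{Introduction}
A dictionary $D$ is useful for a class of signals if each of them is a combination of few of its columns, called atoms. Basis pursuit \citep{Chen1998} measures the cost of representing a signal $x$ by
\[
l(x,D)=\min\{\|\beta\|_1: x=D\beta\}.
\]
Dictionary learning \citep{Olshausen1997} fits $D$ to data $x_1,\dots,x_N$. Its $l_1$ formulation is
\begin{equation}\label{eq:problem}
\min_{D\in\Dset}L_N(D),\qquad L_N(D)=\frac1N\sum_{i=1}^N l(x_i,D),
\end{equation}
where $\Dset$ is the set of dictionaries with unit-norm atoms. Learned atoms and coefficients are often given a scientific interpretation. One would therefore like to know how the solution of \eqref{eq:problem} is related to the truth when $x_i=D_0\alpha_i$ for a reference dictionary $D_0$ and sparse random vectors $\alpha_i$.

\head{Local and global identifiability.} Most of the theory asks whether $D_0$ is a local minimum. \citet{GS2010} gave a sufficient condition for complete dictionaries. \citet{WY2015}, whom we cite as WY, found the exact phase boundary in that setting. In particular, a complete dictionary with coherence $\mu$ is a local minimum for up to order $\mu^{-2}$ nonzero coefficients. WY asked whether their condition also governs global minima. \citet{WWY2020} gave an example in which it does not. They proved instead that, under suitable conditions, $D_0$ is the only \emph{sharp} local minimum.

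Two questions remain. Where is the global phase boundary? And what does \eqref{eq:problem} return on the other side of it? The simulations of WY show a large region with nonzero recovery error. Conditions for the optimality of $D_0$ do not describe the dictionary learned there.

\head{Contributions.} We work in the setting of WY: complete dictionaries, noiseless signals, and $s$-sparse Gaussian or Bernoulli-Gaussian coefficients. Let $p$ be the fraction of nonzero coefficients. Our bounds are non-asymptotic, and they become tight as $p\to0$.
\begin{itemize}
\item For every $D_0$, the population problem has the same value as a convex program, up to a factor $1+O(p^{1/9})$ that does not depend on $K$ (Theorem~\ref{thm:convex}).
\item We describe all global minimizers and near-minimizers (Theorem~\ref{thm:structure}, the main result). With few exceptions, their atoms are close to the solution of the convex program, and their coefficients are close to multiples of the true coefficients. No incoherence is assumed. So the phase boundary limits the recovery of atoms, but not the approximate recovery of coefficients. Most true atoms can then be computed exactly from the ``wrong'' minimizer (Corollary~\ref{cor:round}).
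\item For incoherent $D_0$ the convex program reduces to a semidefinite program, which clips the spectrum of $D_0$ at $p^{-1/2}$. The clipped part is carried by a small number of additional atoms (Theorem~\ref{thm:clip}).
\item We give a sufficient and almost necessary condition for exact global identifiability of incoherent dictionaries when $s=pK=o(K^{2/3})$ (Theorem~\ref{thm:exact}). For the constant inner-product dictionaries of WY, the global boundary is at $\mu\asymp\max(s^{-1},K^{-2/3})$, while the local one is at $\mu\asymp s^{-1/2}$ (Theorem~\ref{thm:const}).
\item The description of the minimizers holds for finite samples once $N\gg K+p^{-1}\log K$ (Theorem~\ref{thm:finite}).
\end{itemize}

\head{Other related works.} Local results for over-complete dictionaries, noisy signals and other criteria are due to \citet{Geng2011}, \citet{GJB2015} and \citet{Schnass2015}. Complete dictionaries can be recovered globally by other means: linear programs \citep{Spielman2012}, preconditioning followed by optimization over the sphere \citep{Sun2015}, or a volume criterion \citep{Hu2023}. Those works do not concern the minimizers of \eqref{eq:problem}.

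\citet{Bach2008} showed that factorization problems become convex when the number of factors is unrestricted; see also \citet{Haeffele2020}. Applied to the data matrix, this relaxation of \eqref{eq:problem} assigns one atom to each signal \citep{Bach2008,Dorrell2026}. We apply the same construction to $D_0$, with the norm introduced by WY. What is new is that $K$ factors nearly attain the relaxed value. \citet{Dorrell2026} derives necessary local optimality conditions that explain several distortions seen in sparse autoencoders. The semidefinite program in Theorem~\ref{thm:clip} is the robust PCA program of \citet{Xu2012} and \citet{McCoy2011}, which arises here for a different reason.

\vspace{2mm}
Section~\ref{sec:prelim} sets up the models. Section~\ref{sec:pop} treats the population problem and Section~\ref{sec:finite} the finite sample problem. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
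\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $h[j]$ for the entries of a vector, and $e_j$ for the coordinate vectors. For $T\subset[K]$, the vector $h_T$ agrees with $h$ on $T$ and is zero elsewhere. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\ip{A}{B}=\operatorname{tr}(A^TB)$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Basic assumptions}
Let $K\ge2$ and let $\Dset$ be the set of $K\times K$ matrices with unit-norm columns.

\head{Assumption I.} \emph{The reference dictionary $D_0=[d_1,\dots,d_K]\in\Dset$ is invertible.}

\vspace{2mm}
Let $M_0=D_0^TD_0$ and $\mu=\max_{i\ne j}|M_0[i,j]|$. Let $n(\delta)$ be the number of singular values of $D_0$ below $\delta$.

\head{Assumption II.} \emph{The signals are independent copies of $x=D_0\alpha$. The vector $\alpha$ has independent standard normal entries on a random support $S$, drawn from one of two models.}
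\begin{description}
\item[$SG(s)$.] $S$ is a uniform subset of $[K]$ of size $s\in[K-1]$. We put $p=s/K$.
\item[$BG(p)$.] Each index belongs to $S$ independently with probability $p\in(0,1)$. We put $s=pK$.
\end{description}
Statements apply to both models unless we say otherwise. In both, the norm of WY is
\[
\nn{h}=p^{-1}\,\E\|h_S\|_2,\qquad\text{so that}\qquad \E|h^T\alpha|=\sqrt{2/\pi}\;p\,\nn h .
\]
It satisfies $\nn{e_j}=1$, and we denote its dual by $\nn{\cdot}^*$.

For an invertible $D=[u_1,\dots,u_K]\in\Dset$, let $h_1^T,\dots,h_K^T$ be the rows of $H=D^{-1}D_0$. The learned coefficient vector is $\beta=D^{-1}x=H\alpha$. The population objective is $\E\,l(x,D)=\sqrt{2/\pi}\,p\,F(D)$, where
\begin{equation}\label{eq:F}
F(D)=\sum_{l=1}^K\nn{h_l},\qquad D_0=\sum_{l=1}^Ku_lh_l^T .
\end{equation}
Note that $F(D_0)=K$. For singular $D$ we have $F(D)=\infty$. The minimum of $F$ is attained, because $D^{-1}$ is bounded on sublevel sets. To \emph{relabel} $D$ means to permute its columns and change their signs.

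\begin{definition}
$D_0$ is \emph{globally identifiable} if it is the only minimizer of $F$ on $\Dset$, up to relabeling.
\end{definition}

\section{Population Analysis}\label{sec:pop}
Formula \eqref{eq:F} suggests allowing more than $K$ terms. For $n\ge K$ define
\[
\Phi_n=\min\Big\{\sum_{i=1}^n\|b_i\|_2\,\nn{q_i}\ :\ D_0=\sum_{i=1}^nb_iq_i^T\Big\},\qquad \Phi_\infty=\inf_n\Phi_n .
\]
We call the sum being minimized the \emph{cost} of the factorization. By rescaling, $\Phi_K=\min_\Dset F$. The quantity $\Phi_\infty$ is a decomposition norm of $D_0$, and by duality \citep[Propositions 1 and 2]{Bach2008},
\begin{equation}\label{eq:dual}
\Phi_\infty=\max_{Z\in\Cset}\ip{Z}{D_0},\qquad
\Cset=\{Z\in\R^{K\times K}:\ \|Zh\|_2\le\nn h\text{ for all }h\}.
\end{equation}
The maximizer is unique. Indeed, a finite factorization attains $\Phi_\infty$ by Carath\'eodory's theorem. Every maximizer maps each $q_i$ occurring in it to $\nn{q_i}\,b_i/\|b_i\|_2$, and these $q_i$ span $\R^K$.

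\begin{definition}
The \emph{target} of $D_0$ is the maximizer $Y$ in \eqref{eq:dual}.
\end{definition}

Matrices in $\Cset$ have columns of norm at most one, so $Y=D_0$ exactly when $D_0\in\Cset$. When the columns of $Y$ have unit norm, $Y$ is the dictionary in $\Cset$ closest to $D_0$ in Frobenius norm.

\begin{theorem}[Hidden convexity]\label{thm:convex}
For all $K$, $p$ and $D_0$,
\[
\Phi_\infty\le\min_{D\in\Dset}F(D)\le(1+Cp^{1/9})\,\Phi_\infty .
\]
\end{theorem}

The main tool is the following bound on the price of giving up extra atoms.

\begin{lemma}[Removing atoms]\label{lem:remove}
Let $R\ge1$ and $\kappa=\frac{R}{K+R}\min(\sqrt R,\,p^{-1/2})$. Then
\[
\Phi_K\le(1+\kappa^{2/3})^{3/2}\,\Phi_{K+R}.
\]
\end{lemma}

\head{Proof sketch.} Each $q_i$ splits, at almost no cost, into spikes and a remainder with small Euclidean norm. The spikes regroup into $K$ terms. Random sampling reduces the remainders to about $p^{2/3}K$ further terms, which Lemma~\ref{lem:remove} eliminates. It would be too expensive to express these terms through the others. Instead we perturb both factors of $D_0$ at once, in such a way that the product of the two perturbations equals the contribution of the terms to be deleted.

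\vspace{2mm}
We can now describe the minimizers. Global minimizers and the target are the case $\eta=0$, $Z=Y$ of the next theorem.

\begin{theorem}[What is learned]\label{thm:structure}
Let $\eta\ge0$ and $\delta=C(p+\eta)^c$. Suppose that $D\in\Dset$ and $Z=[z_1,\dots,z_K]\in\Cset$ satisfy
\[
F(D)\le\min_\Dset F+\eta K,\qquad \ip{Z}{D_0}\ge\Phi_\infty-\eta K .
\]
Then $D$ can be relabeled so that, for all but $C(\delta K+n(\delta))$ indices $j$, we have $H[j,j]>0$ and
\begin{equation}\label{eq:main}
\|u_j-z_j\|_2\le\delta,\qquad
\E\,\Big|\frac{\beta[j]}{H[j,j]}-\alpha[j]\Big|\le\delta\,\E|\alpha[j]| .
\end{equation}
\end{theorem}

\head{Remarks:}\\
(1) Neither $\mu$ nor $\|D_0\|$ appears in the theorem. Along a sequence with $p\to0$, however slowly, the exceptional fraction vanishes unless a positive fraction of the singular values of $D_0$ tends to zero.\\
(2) A term like $n(\delta)$ cannot be avoided when $\eta>0$. If $D_0$ is very close to rank one, $K-1$ of the learned coefficients contribute almost nothing to $F$ and need not resemble the true ones.\\
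(3) The proof gives $c=1/135$. We have not optimized exponents, and the theorem should be read as a limit statement that is uniform in $K$ and $D_0$.

\head{Recovering the true atoms.} WY note that, beyond the phase boundary, an algorithm that solves \eqref{eq:problem} cannot return $D_0$. Its output nevertheless leads to most atoms of $D_0$, through the rounding program used by \citet{Spielman2012} and \citet{Sun2015}.

\begin{corollary}\label{cor:round}
Let $j$ be a non-exceptional index in Theorem~\ref{thm:structure}, and let $\delta<1-p$. The convex program
\[
\min_{w\in\R^K}\E|w^Tx|\quad\text{subject to}\quad\E\big[(w^Tx)\beta[j]\big]=1
\]
has a unique solution $w$, and $\E[(w^Tx)\,x]$ is a positive multiple of $d_j$.
\end{corollary}

\head{Spectral clipping.} For incoherent dictionaries, $\Cset$ can be replaced by the simpler set
\[
\Cset^\flat=\{Z:\ \|Ze_j\|_2\le1\text{ for all }j,\ \ \|Z\|\le p^{-1/2}\}.
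\]
This gives a pair of dual semidefinite programs,
\begin{equation}\label{eq:sdp}
V=\max_{Z\in\Cset^\flat}\ip{Z}{D_0}=\min_{A+B=D_0}\ \sum_{j=1}^K\|Ae_j\|_2+p^{-1/2}\|B\|_* .
\end{equation}
Fix a minimizer $(A,B)$ and put $a_j=\|Ae_j\|_2$. By Lemma~\ref{lem:kkt}, the maximizer $Y^\flat=[y_1^\flat,\dots,y_K^\flat]$ is unique, and
\[
D_0=Y^\flat\diag(a)+B,\qquad \operatorname{rank}B\le pK .
\]

\begin{theorem}[Incoherent dictionaries]\label{thm:clip}\mbox{}
\begin{enumerate}
\item For every $D_0$, we have $\max\{V/\sqrt2,\ V-C(\mu+\sqrt p)^{1/3}K\}\le\Phi_\infty\le V$.
\item Let $F(D)\le\min_\Dset F+\eta K$ and $\delta=C(p+\mu+\eta)^c$. After relabeling $D$, there is a set $J$ containing all but $C(\delta K+n(\delta))$ indices such that
\[
\|u_j-y_j^\flat\|_2\le\delta,\qquad \E\big|\beta[j]-a_j\alpha[j]\big|\le\delta\,a_j\,\E|\alpha[j]|\qquad(j\in J).
\]
The remaining atoms have total cost $\sum_{l\notin J}\nn{h_l}=p^{-1/2}\|B\|_*+O(\delta K+n(\delta))$.
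\end{enumerate}
\end{theorem}

Thus \eqref{eq:problem} removes a low-rank part $B$ from the reference dictionary and learns the renormalized remainder of each atom. The few other atoms can carry a constant share of the objective.

\begin{corollary}[Approximate identifiability]\label{cor:approx}
Consider a sequence of problems with $p,\mu\to0$, such that $n(\delta)=o(K)$ whenever $\delta\to0$. Let $D$ be any sequence of global minimizers. Then $\|D-D_0\|_F^2=o(K)$ after relabeling if and only if the singular values $\sigma_i$ of $D_0$ satisfy
\[
\sum_{i=1}^K(\sigma_i-p^{-1/2})_+^2=o(K).
\]
\end{corollary}

\begin{example}[Constant inner-product dictionaries]\label{eg:const}
Let $M_0=(1-\mu)I+\mu\one\one^T$ with $\mu\in(0,1)$ fixed. This is the family simulated by WY. The orthogonal matrix $Z=D_0M_0^{-1/2}$ lies in $\Cset$ by Lemma~\ref{lem:norm}(1), and $\ip{Z}{D_0}\ge K\sqrt{1-\mu}$. The matrix $D_0-\sqrt{1-\mu}\,Z$ has rank one and norm at most $\sqrt K$, so $\Phi_\infty\le K(\sqrt{1-\mu}+s^{-1/2})$. Theorem~\ref{thm:structure} therefore applies with $\eta=s^{-1/2}$. As $s\to\infty$ and $p\to0$, the learned dictionary is the \emph{orthogonalization} of $D_0$, apart from $o(K)$ atoms. Its atoms make an angle $\arcsin\sqrt\mu+o(1)$ with the true ones.
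\end{example}

\begin{example}[Spiked dictionaries]
Let $P$ be an orthogonal projection of rank $r$ with constant diagonal, and let $D_0$ be the positive square root of $(1-\rho)I+\rho\frac KrP$. Fix $\rho\in(0,1)$ and $\theta=r/s<\rho$. Then \eqref{eq:sdp} is solved by
\[
Y^\flat=p^{-1/2}P+b(I-P),\qquad b^2=\frac{1-\theta}{1-p\theta},\qquad a_j=\frac{\sqrt{1-\rho}}{b}.
\]
Indeed, $Y^\flat\in\Cset^\flat$ has unit columns and $D_0-a_1Y^\flat$ is a nonnegative multiple of $P$, so the two objectives in \eqref{eq:sdp} agree. As $p,\mu\to0$, the cosine between almost every learned atom and its true atom tends to
\[
\sqrt{\rho\theta}+\sqrt{(1-\rho)(1-\theta)}<1 .
\]
Now let $\frac KrP$ be the Gram matrix of a union of mutually unbiased bases of $\R^r$ \citep{CCKS1997}, so that $\mu=\rho/\sqrt r$. Under $SG(s)$ with $p$ small, the condition of WY holds if $\theta>\rho^2$. For $\rho^2<\theta<\rho$, then, $D_0$ is a local minimum, and every global minimizer misses almost all of its atoms by a fixed angle.
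\end{example}

\head{The global phase boundary.} We turn to exact identifiability.

\begin{theorem}[Population global identifiability]\label{thm:exact}\mbox{}
\begin{enumerate}
\item If $p\|D_0\|^2\le1-\mu-3\sqrt p$, then $D_0$ is globally identifiable.
\item If $p\|D_0\|^2\ge\big(1+\sqrt{3p}\,K^{1/6}\big)^2$, then $D_0$ is not a global minimizer.
\item Under $SG(s)$, $D_0$ is also globally identifiable whenever $s\mu<1-\frac{s-1}{K-1}$.
\end{enumerate}
\end{theorem}

If $\mu\to0$ and $s=o(K^{2/3})$, the thresholds in parts 1 and 2 both tend to one. The quantity $p\|D_0\|^2$ is the largest eigenvalue of $\E\,xx^T$. In this regime, global identifiability is therefore lost when a principal component of the data has more variance than one active coefficient. The next theorem shows that the restriction on $s$ comes from the problem itself.

\begin{theorem}[The exponent $2/3$]\label{thm:const}
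Let $p\le1/2$ and $M_0=(1-\mu)I+\mu\one\one^T$ with $\mu\in[0,1)$.
\begin{enumerate}
\item If $\mu\le cK^{-2/3}$, then $D_0$ is globally identifiable.
\item If $\mu\ge(s^{-1/2}+\sqrt3K^{-1/3})^2$, then $D_0$ is not a global minimizer.
\end{enumerate}
\end{theorem}

For $s\gg K^{2/3}$, part 1 gives globally identifiable dictionaries with $p\|D_0\|^2\to\infty$. One extra atom would lower their cost, but making room for it among $K$ atoms costs more than it saves.

\head{Comparison with WY.} Membership of $D_0$ in $\Cset$ means that $\|D_0h\|_2\le\nn h$ for all $h$. Equality holds at each $e_j$, and the condition of WY is the strict first-order form of the inequality at these points. It involves one column of $M_0$ at a time, whereas the global problem also involves the spectrum. In terms of coherence, WY prove local identifiability when $\sqrt s\,\mu<1-\frac{s-1}{K-1}$. Theorem~\ref{thm:exact}(3) is the same inequality with $s$ in place of $\sqrt s$. By Theorem~\ref{thm:const}(2) it is sharp, including the constant, when $s=o(K^{2/3})$.

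\section{Finite sample analysis}\label{sec:finite}
Theorems~\ref{thm:structure} and~\ref{thm:clip} cover near-minimizers of $F$. It therefore suffices to show that empirical minimizers are of this kind.

\begin{theorem}[Finite samples]\label{thm:finite}
Let $\eta=\big((K+p^{-1}\log K)/N\big)^{1/4}\le1$. With probability at least $1-C\eta$, problem \eqref{eq:problem} has a global minimizer, and every global minimizer $D$ satisfies $F(D)\le\min_\Dset F+\eta K$.
\end{theorem}

\head{Sample size requirement.} The conclusions of Theorems~\ref{thm:structure} and~\ref{thm:clip} thus hold for \eqref{eq:problem} as soon as $N\gg K+p^{-1}\log K$. This requirement does not depend on $D_0$. For $s\ge\log K$ it reads $N\gg K$, and $K$ signals are needed merely to span $\R^K$.

\section{Conclusions and future work}
For sparse signals and complete dictionaries, $l_1$-minimization approximately projects the reference dictionary onto a convex set that depends only on the coefficient model. The projection can move the atoms a long way. If few singular values of $D_0$ are small, it leaves almost all coefficients nearly intact up to scale. In this model, the learned coefficients are thus safer to interpret than the learned atoms.

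Several questions are left open. Our description is informative only for small $p$, and its rates are probably far from optimal. We have not located the exact global boundary for general dictionaries with $s\gg K^{2/3}$. We do not show that any algorithm reaches a global minimizer. Finally, for over-complete dictionaries the coefficients depend nonlinearly on the signal, so \eqref{eq:F} fails and a different relaxation will be needed.

\appendix
\section{Appendix}
The proofs use three elementary lemmas, which are stated and proved in Section~\ref{app:norm}.

\subsection{Proofs of the population results}
\subsubsection{Proof of Lemma~\ref{lem:remove}}
Put $n=K+R$ and $m=\min(\sqrt R,p^{-1/2})$. Take an optimal factorization with $n$ terms, scaled so that $\|b_i\|_2=\nn{q_i}$. Write it as $D_0=PQ$, where $P$ has columns $b_i$ and $Q$ has rows $q_i^T$. For a matrix $X$ with rows $x_i^T$, let $|X|=(\sum_i\nn{x_i}^2)^{1/2}$. Then $\|P\|_F^2=|Q|^2=\Phi_n$. By Cauchy--Schwarz, any factorization $P'Q'$ has cost at most $\|P'\|_F|Q'|$.

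The matrix $Q$ has rank $K$, so there is $\Omega\in\R^{n\times R}$ with orthonormal columns and $\Omega^TQ=0$. We also have $P\Omega=0$, since otherwise replacing $P$ by $P(I-\Omega\Omega^T)$ would lower the cost.

Let $T$ index the $R$ cheapest terms. Let $P_T$ consist of the corresponding columns of $P$, and $Q_T$, $\Omega_T$ of the corresponding rows of $Q$, $\Omega$. Then $\|P_T\|_F^2=|Q_T|^2\le\frac Rn\Phi_n$. By the polar decomposition, we may multiply $\Omega$ on the right by an orthogonal matrix so that $\Omega_T=-\Sigma$, with $\Sigma$ symmetric and $0\preceq\Sigma\preceq I$. For $\tau\in(0,1]$ define
\[
G=(I-\tau\Sigma)(\tau I+\Sigma-\tau\Sigma^2)^{-1},\qquad
\tilde P=P+P_TG\,\Omega^T,\qquad \tilde Q=Q+\tau\,\Omega Q_T .
\]
Since $\Sigma-\tau\Sigma^2\succeq0$, the inverse exists and $\|G\|\le1/\tau$. From $P\Omega=0$ and $\Omega^TQ=0$ we get
\[
\tilde P\tilde Q=D_0+\tau P_TGQ_T .
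\]
The definition of $G$ gives $(I-G\Sigma)(I-\tau\Sigma)=\tau G$. Hence the terms indexed by $T$ contribute
\[
\tilde P_T\tilde Q_T=P_T(I-G\Sigma)(I-\tau\Sigma)Q_T=\tau P_TGQ_T .
\]
Deleting them leaves an exact factorization of $D_0$ with $K$ terms. Therefore $\Phi_K\le\|\tilde P\|_F|\tilde Q|$.

Because $P\Omega=0$,
\[
\|\tilde P\|_F^2=\|P\|_F^2+\|P_TG\|_F^2\le\Big(1+\frac{R}{n\tau^2}\Big)\Phi_n .
\]
By Lemma~\ref{lem:norm}(1), $|\Omega Q_T|\le p^{-1/2}\|Q_T\|_F\le p^{-1/2}|Q_T|$. The triangle and Cauchy--Schwarz inequalities, applied to each row, give $|\Omega Q_T|\le\|\Omega\|_F|Q_T|=\sqrt R\,|Q_T|$. So
\[
|\tilde Q|\le\big(1+\tau m\sqrt{R/n}\big)\sqrt{\Phi_n}.
\]
Choose $\tau=\sqrt{R/n}\,\kappa^{-1/3}$, which is at most one because $\kappa\ge R/n$. Both factors in parentheses then equal $1+\kappa^{2/3}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:convex}}
Only the upper bound needs proof. By the singular value decomposition and Lemma~\ref{lem:norm}(1), $\Phi_K\le p^{-1/2}\|D_0\|_*\le p^{-1/2}\Phi_\infty$. So we may assume that $\epsilon=p^{1/9}\le1/4$. Let $D_0=\sum_ib_iq_i^T$ have cost $\Phi_\infty$ and no zero terms.

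If $pK<\epsilon^3$, then \eqref{eq:split} with $T=[K]$ gives
\[
\Phi_\infty\ge(1-\epsilon^3)\sum_i\|b_i\|_2\|q_i\|_1\ge(1-\epsilon^3)\sum_j\|d_j\|_2\ge(1-\epsilon^3)\Phi_K,
\]
and we are done. Assume now that $pK\ge\epsilon^3$.

Split $q_i=f_i+g_i$ by Lemma~\ref{lem:spike}, and put $A=\sum_ib_if_i^T$ and $B=\sum_ib_ig_i^T$. Then
\[
\sum_j\|Ae_j\|_2+\sum_i\|b_i\|_2\nn{g_i}\le\frac{\Phi_\infty}{1-2\epsilon}.
\]
We approximate $B$ by Maurey's sampling method \citep{Pisier1981}. Draw $R=\lceil pK/\epsilon^3\rceil$ independent indices with probabilities $\lambda_i=\|b_i\|_2\nn{q_i}/\Phi_\infty$. Let $\hat B$ be the average of the corresponding matrices $b_ig_i^T/\lambda_i$. Then $\E\hat B=B$, and the expected cost of the $R$ terms of $\hat B$ is $\sum_i\|b_i\|_2\nn{g_i}$. By Lemma~\ref{lem:spike}, each sampled matrix has Frobenius norm at most $2\sqrt{p/\epsilon}\,\Phi_\infty$. Hence
\[
\E\sum_j\|(B-\hat B)e_j\|_2\le\big(K\,\E\|B-\hat B\|_F^2\big)^{1/2}\le2\sqrt{\frac{pK}{\epsilon R}}\,\Phi_\infty\le2\epsilon\,\Phi_\infty .
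\]
The factorization $D_0=\sum_j\big((A+B-\hat B)e_j\big)e_j^T+\hat B$ has $K+R$ terms, so $\Phi_{K+R}\le(1+6\epsilon)\Phi_\infty$. Finally $R\le2pK/\epsilon^3$, so in Lemma~\ref{lem:remove} we have $\kappa\le2\sqrt p/\epsilon^3=2p^{1/6}$. Thus $\kappa^{2/3}\le2\epsilon$, and that lemma completes the proof. \qed

\subsubsection{Proofs of Theorem~\ref{thm:structure} and Corollary~\ref{cor:round}}
\begin{proposition}\label{prop:structure}
There is an absolute constant $t_0>0$ with the following property. Let $0<t\le t_0$, $\epsilon=t^{15}$ and $p\le\epsilon^9$. Let $Z\in\Cset$ and $D\in\Dset$ satisfy $F(D)\le\ip{Z}{D_0}+\epsilon K$. Then, after relabeling $D$, all but $C(tK+n(t))$ indices $j$ satisfy
\[
\|u_j-z_j\|_2\le t^3,\qquad H[j,j]\ge t/5,\qquad \nn{h_j-H[j,j]e_j}\le2t^3 .
\]
If $\|D_0-Z\diag(a)\|_*\le10\sqrt\epsilon K$ for some $a\in\R^K$, we may also require $|H[j,j]-a_j|\le2t^3$.
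\end{proposition}

\begin{proof}
\emph{Step 1: approximate complementary slackness.} Note that $F(D)\le2K$. Split $h_l=f_l+g_l$ by Lemma~\ref{lem:spike}, and write $f_l[j]=\chi_{lj}w_{lj}$ with signs $\chi_{lj}=\pm1$ and weights $w_{lj}\ge0$. Then
\begin{equation}\label{eq:mass}
\sum_{l,j}w_{lj}+\sum_l\nn{g_l}\le F(D)+8\epsilon K\le4K,\qquad\sum_l\|g_l\|_2\le4\epsilon^4K .
\end{equation}
Subtract $\ip{Z}{D_0}=\sum_lu_l^TZh_l$ from the first inequality. Since $\|z_j\|_2\le1$, we have $1-u^Tz_j\ge\frac12\|u-z_j\|_2^2$ for unit $u$. This gives
\begin{equation}\label{eq:slack}
\frac12\sum_{l,j}w_{lj}\|\chi_{lj}u_l-z_j\|_2^2+\sum_l\big(\nn{g_l}-u_l^TZg_l\big)\le9\epsilon K .
\end{equation}
Every summand is nonnegative, because $Z\in\Cset$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dist}
\sum_{l,j}w_{lj}\|\chi_{lj}u_l-z_j\|_2\le9\sqrt\epsilon K .
\end{equation}
Put $\hat a_j=\sum_lw_{lj}$. Then $D_0-Z\diag(\hat a)=\sum_{l,j}w_{lj}(\chi_{lj}u_l-z_j)e_j^T+\sum_lu_lg_l^T$. By \eqref{eq:mass} and \eqref{eq:dist},
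\begin{equation}\label{eq:nuclear}
\|D_0-Z\diag(\hat a)\|_*\le10\sqrt\epsilon K .
\end{equation}

\emph{Step 2: most columns of $Z$ are used and are well separated.} Let $\Lambda$ be $\diag(\hat a)$ with the entries above $1/t$ replaced by zero. There are at most $4tK$ such entries. The matrix in \eqref{eq:nuclear} has at most $tK$ singular values above $t/2$. So $D_0-Z\Lambda$ is a matrix of rank at most $5tK$ plus a matrix of norm at most $t/2$. By Weyl's inequalities, $Z\Lambda$ has at most $n(t)+5tK$ singular values below $t/2$. Since $\|\Lambda\|\le1/t$, the matrix $Z$ has at most that many below $t^2/2$. Since $\|Z\|_F^2\le K$, it has at most $tK$ above $t^{-1/2}$.

Define three orthogonal projections:
\begin{itemize}
\item $\Pi_1$, onto the right singular vectors of $Z\Lambda$ with singular value below $t/2$;
\item $\Pi_2$, onto the right singular vectors of $Z$ with singular value outside $[t^2/2,\,t^{-1/2}]$;
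\item $\Pi$, onto the left singular vectors of $Z$ with singular value above $t^{-1/2}$.
\end{itemize}
Call $j$ \emph{regular} if $\Pi_1[j,j]\le1/8$ and $\Pi_2[j,j]\le1/8$. Taking traces shows that all but $C(tK+n(t))$ indices are regular. For regular $j$ and every $i\ne j$,
\begin{equation}\label{eq:regular}
\hat a_j\ge t/4,\qquad\|z_j\pm z_i\|_2\ge t^2/4,\qquad\|(I-\Pi)z_j\|_2\ge t^2/\sqrt5 .
\end{equation}
The first bound holds because $\hat a_j\ge\|Z\Lambda e_j\|_2\ge\frac t2\|(I-\Pi_1)e_j\|_2$. The third holds because $\|(I-\Pi)Ze_j\|_2\ge\frac{t^2}2\|(I-\Pi_2)e_j\|_2$. The second follows from
\[
\|(I-\Pi_2)(e_j\pm e_i)\|_2\ge e_j^T(I-\Pi_2)(e_j\pm e_i)\ge1-\sqrt2\,\|\Pi_2e_j\|_2\ge\tfrac12 .
\]

\emph{Step 3: matching.} Call a pair $(l,j)$ \emph{stray} if $\|\chi_{lj}u_l-z_j\|_2>t^3$. By \eqref{eq:dist}, the stray pairs have total weight at most $9t^{9/2}K\le t^4K$. So at most $tK$ rows and $tK$ columns of the array $(w_{lj})$ have stray weight above $t^3$.

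Say that atom $l$ is \emph{attached} to $j$ if $u_l$ or $-u_l$ is within $t^3$ of $z_j$. By \eqref{eq:regular}, an atom attached to a regular index is attached to no other index. Let $J_1$ be the set of regular $j$ whose column has stray weight at most $t^3$. Each $j\in J_1$ has an attached atom, because $\hat a_j>t^3$. There are only $K$ atoms, so at most $K-|J_1|$ indices of $J_1$ have more than one. Discard these, and also the indices whose attached atom has stray weight above $t^3$ in its row. Call the remaining set $J_2$.

Relabel $D$ so that $\|u_j-z_j\|_2\le t^3$ for $j\in J_2$. For such $j$, the only pair in row $j$ or column $j$ that is not stray is $(j,j)$, and $\chi_{jj}=1$. As $f_j$ and $g_j$ have disjoint supports,
\begin{equation}\label{eq:diag}
H[j,j]=w_{jj}\in[\hat a_j-t^3,\hat a_j],\qquad\nn{h_j-H[j,j]e_j}\le t^3+\nn{g_j}.
\end{equation}
In particular $H[j,j]\ge t/5$.

\emph{Step 4: matched atoms have small remainders.} For $j\in J_2$, \eqref{eq:regular} gives $\|(I-\Pi)u_j\|_2\ge t^2/3$. Hence $\|\Pi u_j\|_2\le1-t^4/18$, and
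\[
u_j^TZg_j=(\Pi u_j)^TZg_j+u_j^T(I-\Pi)Zg_j\le(1-t^4/18)\nn{g_j}+t^{-1/2}\|g_j\|_2 .
\]
With \eqref{eq:mass} and \eqref{eq:slack} this yields $\frac{t^4}{18}\sum_{j\in J_2}\nn{g_j}\le10\epsilon K$. So $\nn{g_j}\le t^3$ for all but $tK$ indices of $J_2$. By \eqref{eq:diag}, the first claim follows.

\emph{Step 5: the scales.} Under the last hypothesis, \eqref{eq:nuclear} gives $\|Z\diag(\hat a-a)\|_*\le20\sqrt\epsilon K$. There is a matrix $Z^\dagger$ with $Z^\dagger Z=I-\Pi_2$ and $\|Z^\dagger\|\le2/t^2$. The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm, so
\[
\sum_j(1-\Pi_2[j,j])\,|\hat a_j-a_j|\le40\,t^{11/2}K .
\]
Thus $|\hat a_j-a_j|\le t^3$ for all but $tK$ regular indices. Combine this with \eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Theorem~\ref{thm:convex}, $F(D)\le\ip{Z}{D_0}+(C_1p^{1/9}+2\eta)K$ for an absolute constant $C_1$. Let $\delta=C(p+\eta)^{1/135}$ with $C$ large. If $\delta>t_0$, all indices may be exceptional and there is nothing to prove. Otherwise Proposition~\ref{prop:structure} applies with $t=\delta$. It gives \eqref{eq:main}, because
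\[
\E\,\Big|\frac{\beta[j]}{H[j,j]}-\alpha[j]\Big|=\frac{\nn{h_j-H[j,j]e_j}}{H[j,j]}\,\E|\alpha[j]|\le10t^2\,\E|\alpha[j]| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Put $h=D_0^Tw$ and $z=h_j/H[j,j]$. Since $\E\,\alpha\alpha^T=pI$, the program minimizes $\nn h$ with $z^Th$ fixed at a positive value. We have $z[j]=1$ and $\|z-e_j\|_2\le\nn{z-e_j}\le\delta$. Write $h=h[j]e_j+g$. By Lemma~\ref{lem:norm},
\[
z^Th\le h[j]+\delta\|g\|_2\le|h[j]|+(1-p)\|g\|_2\le\nn h .
\]
Equality holds throughout exactly when $h$ is a nonnegative multiple of $e_j$. So the solution is unique, and $\E[(w^Tx)x]=pD_0h$ is a positive multiple of $d_j$.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:clip} and Corollary~\ref{cor:approx}}
\begin{proof}[Proof of Theorem~\ref{thm:clip}]
(1) Lemma~\ref{lem:norm}(1) gives $\Cset\subset\Cset^\flat$. For $Z\in\Cset^\flat$ and unit $u$, Lemma~\ref{lem:norm}(2) gives $\nn{Z^Tu}^*\le\sqrt2$, so $\Cset^\flat\subset\sqrt2\,\Cset$. Hence $V/\sqrt2\le\Phi_\infty\le V\le K$.

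Let $\gamma=(\mu+\sqrt p)^{1/3}$. For the rest of the theorem we may assume that $\gamma\le1/4$. Let $Z'$ maximize $\ip{Z}{D_0}-\frac\gamma2\|Z\|_F^2$ over $\Cset^\flat$. Then $\ip{Z'}{D_0}\ge V-\gamma K/2$. Moreover, $Z'$ maximizes the linear function $\ip{\cdot}{D_0-\gamma Z'}$ over $\Cset^\flat$. By Lemma~\ref{lem:kkt}, its columns satisfy $d_j=((\gamma+a_j')I+\Gamma')z_j'$ for some $a_j'\ge0$ and $\Gamma'\succeq0$. That is,
\[
z_j'=\int_0^\infty e^{-\tau\gamma}e^{-\tau\Gamma'}e^{-\tau a_j'}d_j\,d\tau .
\]
Let $k=\lceil p^{-1/2}\rceil$. A combination of $k$ atoms of $D_0$ with coefficients in $[-1,1]$ has norm at most $(k+\mu k^2)^{1/2}\le k\gamma^{3/2}$. By the integral formula, a signed sum of $k$ columns of $Z'$ has norm at most $k\sqrt\gamma$.

So, for unit $u$, the entries of $Z'^Tu$ are at most $\sqrt\gamma$ in absolute value outside a set $T$ with $|T|\le k$. Since $kp\le\gamma$, Lemma~\ref{lem:norm}(2) and \eqref{eq:split} give
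\[
u^TZ'h\le\|h_T\|_1+\sqrt{1+\gamma}\,\nn{h_{T^c}}\le\frac{1+\gamma}{1-\gamma}\nn h .
\]
Therefore $Z=(1-2\gamma)Z'$ lies in $\Cset$, and $\Phi_\infty\ge\ip{Z}{D_0}\ge V-3\gamma K$.

(2) Keep this $Z$, and put $t=\delta$ and $\epsilon=t^{15}$. As before we may assume that $t\le t_0$. For suitable $c$ and $C$ we have $\gamma\le\epsilon$ and $p\le\epsilon^9$, and Theorem~\ref{thm:convex} gives $F(D)\le\ip{Z}{D_0}+\epsilon K$. Since $\ip{Z}{B}\le p^{-1/2}\|B\|_*$,
\[
3\gamma K\ge V-\ip{Z}{D_0}\ge\sum_ja_j(1-z_j^Ty_j^\flat)\ge\frac12\sum_ja_j\|z_j-y_j^\flat\|_2^2 .
\]
Also $\sum_ja_j\le K$ and $\|B\|_*\le\sqrt pK$. It follows that
\[
\sum_ja_j\|z_j-y_j^\flat\|_2\le3\sqrt\epsilon K,\qquad\|D_0-Z\diag(a)\|_*\le4\sqrt\epsilon K .
\]
So all of Proposition~\ref{prop:structure} applies. The indices it provides have $a_j\ge t/6$ and $\nn{h_j-a_je_j}\le4t^3\le ta_j$. By the last display, all but $tK$ of them also satisfy $\|z_j-y_j^\flat\|_2\le t^3$. Let these form $J$. The statement on the remaining atoms follows from $F(D)=V+O(\delta K)$ and from $a_j\le1$ (Lemma~\ref{lem:kkt}).
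\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
By Theorem~\ref{thm:clip}, $\|D-Y^\flat\|_F^2=o(K)$ after relabeling. The sum in the corollary is the squared Frobenius distance from $D_0$ to the matrices of norm at most $p^{-1/2}$. Every relabeling of $Y^\flat$ is such a matrix, which proves necessity.

Conversely, let $Z$ be obtained from $D_0$ by truncating its singular values at $p^{-1/2}$. It is a contraction times $D_0$, so $Z\in\Cset^\flat$. If the sum is $o(K)$, then $V\ge\ip{Z}{D_0}=K-o(K)$. Hence $\|Y^\flat-D_0\|_F^2\le2K-2V=o(K)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exact}}
For parts 1 and 3 it suffices to show that
\begin{equation}\label{eq:strict}
\|D_0h\|_2<\nn h\quad\text{whenever $h$ has at least two nonzero entries.}
\end{equation}
Indeed, \eqref{eq:strict} implies $F(D)\ge\sum_lu_l^TD_0h_l=\ip{D_0}{D_0}=K$. Equality forces each row of $H$ to have one nonzero entry, so that $D$ is a relabeling of $D_0$.

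(1) Let $u=D_0h/\|D_0h\|_2$ and $z=D_0^Tu$. Order the indices so that $|z[i_1]|\ge|z[i_2]|\ge\cdots$. The Gram matrix of any $l$ atoms has norm at most $1+(l-1)\mu$, so
\[
z[i_l]^2\le\mu+\frac{1-\mu}{l}=1-(l-1)\frac{1-\mu}{l}.
\]
Let $k=\min(K,\lfloor(2p)^{-1/2}\rfloor)$ and $T=\{i_1,\dots,i_k\}$. For $2\le l\le k$ we have $(1-\mu)/l\ge3\sqrt p\sqrt{2p}>2p$, and therefore $|z[i_l]|<1-(l-1)p$. If $k<K$, Lemma~\ref{lem:norm}(2) gives
\[
\big(\nn{z_{T^c}}^*\big)^2\le\mu+\frac1{k+1}+p\|D_0\|^2\le1-3\sqrt p+\sqrt{2p}<1-2kp\le(1-kp)^2 .
\]
Comparing $\|D_0h\|_2=z^Th$ term by term with Lemma~\ref{lem:norm}(3) proves \eqref{eq:strict}.

(2) Let $u,v$ be the leading left and right singular vectors of $D_0$. Put $t=\|D_0\|-p^{-1/2}\ge\sqrt3K^{1/6}$ and $A=D_0-tuv^T$. The factorization $D_0=\sum_j(Ae_j)e_j^T+tuv^T$ shows that
\[
\Phi_{K+1}\le\frac{K+\|A\|_F^2}{2}+tp^{-1/2}=K-\frac{t^2}2\le K\Big(1-\frac32K^{-2/3}\Big).
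\]
By Lemma~\ref{lem:remove} with $R=1$, we get $\Phi_K\le K(1+K^{-2/3})^{3/2}(1-\frac32K^{-2/3})<K$.

(3) Let $S,S'$ be independent supports. Let $\phi:S\to S'$ be a uniformly random bijection among those fixing every point of $S\cap S'$. By symmetry, the event $\{i\in S,\ \phi(i)=j\}$ has probability $p^2$ if $i=j$, and $p(1-p)/(K-1)$ otherwise. By Cauchy--Schwarz,
\[
\nn h^2=\frac{\E\|h_S\|_2\|h_{S'}\|_2}{p^2}\ge\frac1{p^2}\E\sum_{i\in S}|h[i]\,h[\phi(i)]|=\|h\|_2^2+\frac{K-s}{s(K-1)}\sum_{i\ne j}|h[i]\,h[j]| .
\]
Since $\|D_0h\|_2^2\le\|h\|_2^2+\mu\sum_{i\ne j}|h[i]h[j]|$, this proves \eqref{eq:strict}. \qed

\subsubsection{Proof of Theorem~\ref{thm:const}}
Part 2 follows from Theorem~\ref{thm:exact}(2), because $\|D_0\|^2\ge\mu K$.

For part 1, let $F(D)\le K$. Put $q_l=\pm h_l/\|h_l\|_2$, with the sign chosen so that $q_l[j_l]=\|q_l\|_\infty$ for some index $j_l$. Let $\delta_l=\|q_l-e_{j_l}\|_2$. We first show that
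\begin{equation}\label{eq:sharp}
\nn{q_l}\ge1+\delta_l/25 .
\end{equation}
Let $\varphi<\pi/2$ be the angle between $q_l$ and $e_{j_l}$, so that $\delta_l\le\min(\varphi,\sqrt2)$. If $\varphi\le1/2$, parts 1 and 3 of Lemma~\ref{lem:norm} give $\nn{q_l}\ge\cos\varphi+\frac12\sin\varphi\ge1+\varphi/5$. If $\varphi>1/2$, part 2 gives $\nn{q_l}\ge1/\nn{q_l}^*\ge(1-\frac12\sin^2\varphi)^{-1/2}>1.06$. This proves \eqref{eq:sharp}.

Let $w_1,\dots,w_K$ be the basis dual to $q_1,\dots,q_K$, and put $t_l=\one^Tw_l$. Then $\|w_l\|_2\ge1$. Since $D=D_0H^{-1}$ has unit columns,
\[
\|h_l\|_2=\|D_0w_l\|_2=\big((1-\mu)\|w_l\|_2^2+\mu t_l^2\big)^{1/2}\ge(1-\mu)\|w_l\|_2+\mu|t_l| .
\]
Define $X_l=\delta_l+\|w_l\|_2-1\ge0$ and $X=\sum_lX_l$. By \eqref{eq:sharp},
\[
K\ge F(D)\ge(1-\mu)(K+X/25)+\mu\sum_l|t_l| .
\]
We may assume that $\mu\le1/2$, and then
\begin{equation}\label{eq:X}
X\le50\mu\sum_l(1-|t_l|)\le50\mu K .
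\end{equation}

Let $G=\{l:X_l\le1/4\}$, so that $|G^c|\le4X$. The indices $j_l$, $l\in G$, are distinct: if $j_l=j_{l'}$ with $l\neq l'$, then $1=(q_l-q_{l'})^Tw_l\le\frac12\cdot\frac54$. So the vector $\xi=\one-\sum_{l\in G}q_l$ satisfies
\[
\|\xi\|_2\le|G^c|+\sum_{l\in G}\delta_l\le5X,\qquad \xi^Tw_l=t_l-1\quad(l\in G).
\]
For $l\in G$ we have $\|w_l-q_l\|_2^2=\|w_l\|_2^2-1$, and therefore $\|w_l-e_{j_l}\|_2^2\le5X_l$. Hence the matrix with columns $w_l$, $l\in G$, has norm at most $1+\sqrt{5X}$. By Cauchy--Schwarz,
\[
\sum_{l\in G}|t_l-1|\le5X\sqrt K\,(1+\sqrt{5X}).
\]
Inserting this in \eqref{eq:X} yields
\[
X\le50\mu\Big(4+5\sqrt K\big(1+\sqrt{250\mu K}\big)\Big)X .
\]
If $\mu\le cK^{-2/3}$ with $c$ small, the factor in front of $X$ is less than one. So $X=0$, each $q_l$ is a coordinate vector, and $D$ is a relabeling of $D_0$. \qed

\subsection{Proof of the finite sample result: Theorem~\ref{thm:finite}}
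Define
\[
\Delta=\sup_{h\ne0}\Big|\frac{N^{-1}\sum_{i}|h^T\alpha_i|}{\E|h^T\alpha|}-1\Big|,\qquad v=\sum_{i=1}^N\alpha_i .
\]
Apply symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{LT1991}, and then Lemma~\ref{lem:norm}(2). As the $\alpha_i$ are symmetric, this gives
\[
\E\Delta\le\frac{C}{pN}\,\E\nn v^*\le\frac C{pN}\big(\E\|v\|_\infty+\sqrt p\,\E\|v\|_2\big).
\]
We have $\E\|v\|_2\le\sqrt{NpK}$. Given the supports, $v[j]$ is a centered Gaussian whose variance $N_j$ is binomial with parameters $N$ and $p$. From $\E e^{N_j}\le e^{2Np}$ we get $\E\max_jN_j\le\log K+2Np\le3Np$. So $\E\|v\|_\infty\le\sqrt{6Np\log(2K)}$, and $\E\Delta\le C\eta^2$.

By Markov's inequality, $\Delta\le\eta/3$ with probability at least $1-C\eta$. On this event the signals span $\R^K$, so singular dictionaries are infeasible. For invertible $D$, the ratio of $L_N(D)$ to $\sqrt{2/\pi}\,pF(D)$ lies in $[1-\eta/3,1+\eta/3]$. So $L_N$ attains its minimum, and every minimizer has $F(D)\le(1+\eta)\min_\Dset F\le\min_\Dset F+\eta K$. \qed

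\subsection{Inequalities for the norms and their duals}\label{app:norm}
\begin{lemma}\label{lem:norm}
Let $h,z\in\R^K$.
\begin{enumerate}
\item $\|h\|_2\le\nn h\le\min(\|h\|_1,\ p^{-1/2}\|h\|_2)$.
\item $\nn z^*\le\big((1-p)\|z\|_\infty^2+p\|z\|_2^2\big)^{1/2}$.
\item For a set $T=\{i_1,\dots,i_k\}$ of $k$ indices, listed in any order,
\[
\nn h\ge\sum_{l=1}^k\big(1-(l-1)p\big)|h[i_l]|+(1-kp)_+\nn{h_{T^c}} .
\]
In particular,
\begin{equation}\label{eq:split}
\nn h\ge(1-p|T|)\big(\|h_T\|_1+\nn{h_{T^c}}\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In both models $\mathbb P(i\in S)=p$, and $\mathbb P(j\in S\mid i\in S)\le p$ for $j\ne i$.

(1) Use $\E h_S=ph$, $\E\|h_S\|_1=p\|h\|_1$ and $\E\|h_S\|_2^2=p\|h\|_2^2$.

(2) We may assume that $h$ and $z$ have positive entries. By the Cauchy--Schwarz and Jensen inequalities,
\[
\nn h\ge\frac1p\,\E\frac{h_S^Tz_S}{\|z_S\|_2}=\sum_ih[i]z[i]\,\E\big[\|z_S\|_2^{-1}\mid i\in S\big]\ge\sum_i\frac{h[i]z[i]}{\big((1-p)z[i]^2+p\|z\|_2^2\big)^{1/2}},
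\]
where the ratio is read as zero when $S$ is empty.

(3) The event that $i_l$ is the first listed index in $S$ has probability at least $p(1-(l-1)p)$. On it, $\|h_S\|_2\ge|h[i_l]|$. The event $S\cap T=\emptyset$ has probability at least $(1-kp)_+$, and these $k+1$ events are disjoint. Conditioned on the last one, $S$ stochastically dominates the unconditional set $S\setminus T$. Under $BG(p)$ the two laws coincide. Under $SG(s)$ both sets are uniform in $T^c$ given their sizes, which are $s$ and at most $s$. So the conditional mean of $\|h_S\|_2$ is at least $p\nn{h_{T^c}}$.
\end{proof}

Up to constant factors, splitting a norm like $\nn\cdot$ into an $l_1$ part and an $l_2$ part is classical \citep{JS1989}. We need a version that loses only a factor close to one.

\begin{lemma}[Spikes and remainder]\label{lem:spike}
Let $0<\epsilon\le1/4$. Every $h$ can be written as $f+g$, with disjoint supports, so that
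\[
\|f\|_1+\nn g\le\frac{\nn h}{1-2\epsilon},\qquad\|g\|_2\le2\sqrt{p/\epsilon}\,\nn h .
\]
\end{lemma}
\begin{proof}
Assume that $\nn h=1$. Let $T=\{i:|h[i]|>p/\epsilon\}$, $f=h_T$ and $g=h_{T^c}$. If $T$ contained $k=\lfloor2\epsilon/p\rfloor+1$ indices, Lemma~\ref{lem:norm}(3) would give $1\ge k(1-\epsilon)p/\epsilon>1$. So $p|T|\le2\epsilon$, and \eqref{eq:split} gives the first bound. Next, $\nn g\le1$, so Lemma~\ref{lem:norm}(2) gives
\[
\|g\|_2^2\le\nn g\,\nn g^*\le p/\epsilon+\sqrt p\,\|g\|_2 .
\]
This implies the second bound.
\end{proof}

\begin{lemma}\label{lem:kkt}
The two values in \eqref{eq:sdp} remain equal when $D_0$ is replaced by any $K\times K$ matrix $X$. Let $Z$ be a maximizer, $(A,B)$ a minimizer, and $a_j=\|Ae_j\|_2$. Then:
\begin{enumerate}
\item $A=Z\diag(a)$, and $\|z_j\|_2=1$ whenever $a_j>0$;
\item $B=\Gamma Z$ for some $\Gamma\succeq0$, and $\operatorname{rank}B\le pK$;
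\item $a_j\le\|Xe_j\|_2$, and $Z$ is unique if $X$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
The dual of an infimal convolution of two norms is the maximum of their duals, which gives the equality of values. It forces $z_j^TAe_j=a_j$ for each $j$, and $\ip{Z}{B}=p^{-1/2}\|B\|_*$. The first identity gives part 1.

Let $B=\sum_{i\le r}\lambda_iv_iw_i^T$ be a singular value decomposition with $\lambda_i>0$. The second identity gives $Zw_i=p^{-1/2}v_i$ and $Z^Tv_i=p^{-1/2}w_i$. So $r/p\le\|Z\|_F^2\le K$, and $B=\Gamma Z=Z\tilde\Gamma$ with
\[
\Gamma=\sqrt p\sum_i\lambda_iv_iv_i^T,\qquad\tilde\Gamma=\sqrt p\sum_i\lambda_iw_iw_i^T .
\]
Hence $\|Xe_j\|_2\ge z_j^TXe_j=a_j+z_j^T\Gamma z_j\ge a_j$. Finally, $X=Z(\diag(a)+\tilde\Gamma)$, and the second factor does not depend on the maximizer. This determines $Z$ when $X$ is invertible.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bach et~al.(2008)]{Bach2008} Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.
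\bibitem[Calderbank et~al.(1997)]{CCKS1997} Calderbank, A.~R., Cameron, P.~J., Kantor, W.~M., and Seidel, J.~J. (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.}, 75.
\bibitem[Chen et~al.(1998)]{Chen1998} Chen, S., Donoho, D., and Saunders, M. (1998). Atomic decomposition by basis pursuit. \emph{SIAM J. Sci. Comput.}, 20.
\bibitem[Dorrell(2026)]{Dorrell2026} Dorrell, W. (2026). How optimality structures sparse dictionaries: theory for interpreting SAE representations. arXiv:2606.02385.
\bibitem[Geng et~al.(2011)]{Geng2011} Geng, Q., Wang, H., and Wright, J. (2011). On the local correctness of $\ell^1$-minimization for dictionary learning. arXiv:1101.5672.
\bibitem[Gribonval et~al.(2015)]{GJB2015} Gribonval, R., Jenatton, R., and Bach, F. (2015). Sparse and spurious: dictionary learning with noise and outliers. \emph{IEEE Trans. Inform. Theory}, 61.
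\bibitem[Gribonval and Schnass(2010)]{GS2010} Gribonval, R. and Schnass, K. (2010). Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. \emph{IEEE Trans. Inform. Theory}, 56.
\bibitem[Haeffele and Vidal(2020)]{Haeffele2020} Haeffele, B. and Vidal, R. (2020). Structured low-rank matrix factorization: global optimality, algorithms, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42.
\bibitem[Hu and Huang(2023)]{Hu2023} Hu, J. and Huang, K. (2023). Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In \emph{Advances in Neural Information Processing Systems}.
\bibitem[Johnson and Schechtman(1989)]{JS1989} Johnson, W.~B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. \emph{Ann. Probab.}, 17.
\bibitem[Ledoux and Talagrand(1991)]{LT1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
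\bibitem[McCoy and Tropp(2011)]{McCoy2011} McCoy, M. and Tropp, J. (2011). Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Stat.}, 5.
\bibitem[Olshausen and Field(1997)]{Olshausen1997} Olshausen, B. and Field, D. (1997). Sparse coding with an overcomplete basis set: a strategy employed by V1? \emph{Vision Research}, 37.
\bibitem[Pisier(1981)]{Pisier1981} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem[Schnass(2015)]{Schnass2015} Schnass, K. (2015). Local identification of overcomplete dictionaries. \emph{J. Mach. Learn. Res.}, 16.
\bibitem[Spielman et~al.(2012)]{Spielman2012} Spielman, D., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. In \emph{Conference on Learning Theory}.
\bibitem[Sun et~al.(2015)]{Sun2015} Sun, J., Qu, Q., and Wright, J. (2015). Complete dictionary recovery over the sphere. arXiv:1504.06785.
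\bibitem[Wang et~al.(2020)]{WWY2020} Wang, Y., Wu, S., and Yu, B. (2020). Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. \emph{J. Mach. Learn. Res.}, 21. arXiv:1902.08380.
\bibitem[Wu and Yu(2015)]{WY2015} Wu, S. and Yu, B. (2015). Local identifiability of $l_1$-minimization dictionary learning: a sufficient and almost necessary condition. arXiv:1505.04363.
\bibitem[Xu et~al.(2012)]{Xu2012} Xu, H., Caramanis, C., and Sanghavi, S. (2012). Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory}, 58.
\end{thebibliography}

\end{document}
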